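\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,url}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Dynamic Overlay Routing Has Bounded Reach in Feedforward Networks of Exponential Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{
\begin{abstract}
An overlay sends Poisson traffic, over at most $K$ tunnels per flow, through a feedforward underlay of FIFO links with exponential service times. The tunnels may overlap arbitrarily. We compare any stable dynamic policy, even a centralized one that sees every queue, with a static split that discards a fraction $\eps$ of the traffic. The static split has no larger a mean queue at any link, apart from a set of links of which an average packet crosses $O(\eps^{-10}\log K)$. This bound does not depend on the load, the link rates or the size of the underlay.

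Two consequences follow. First, if the best static split keeps all loads bounded away from one, then without any discarding it is optimal up to a relative error $\tilde O((\log K/H)^{1/3})$, where $H$ is its mean delay in service times of the slowest link. Second, consider the model of Singh and Modiano with fixed capacity shares, exponential links, loop-free routing and known parameters. For fixed $\eps$, $K$ and ratio of arrival rate to slowest link rate, we compute in polynomial time a policy that discards at most a fraction $\eps$ of the packets and has mean queue no larger than the optimum. The link-level bound extends to all topologies with loop-free routes under processor sharing, with a constant that depends on $\eps$ and the spread of the link rates.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
An overlay decides where a packet enters a legacy network, and has no say in what happens to it afterwards. For real-time traffic one would like to know how much delay can be removed by making this decision dynamically, and how much computation that requires.

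Singh and Modiano~\cite{sm} cast the question as a constrained Markov decision process in which average queue lengths must stay below given budgets. They sought optimality at every load. They showed that if each link divides its capacity among the flows in fixed ratios, the problem separates into one problem per flow. Three difficulties remained. Each per-flow problem has a state space that is exponential in the number of links. The achievable link-level budgets were not characterized, and had to be searched for. Finally, the separation argument uses the fixed ratios, whereas a legacy link usually places all flows in one FIFO queue.

We approach all three through a limit on what control at the edge can do. A choice among $K$ tunnels carries at most $\log K$ nats. To hold the queue of an exponential link below its M/M/1 value, the overlay must spend a definite part of this information at that link, and the same part cannot be spent again elsewhere. It can therefore succeed on only a bounded number of links per packet, however large the underlay is.

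\subsection{Previous Works}
Work on the control of overlays has mostly concerned throughput~\cite{paschos,rai,liang}. For delay, the classical method is Gallager's static routing~\cite{gallager}, which solves a convex program. On a fixed network in heavy traffic, dynamic routing pools resources and can improve on static routing by a constant factor~\cite{kellylaws}. In some such networks with controllable nodes, explicit policies come within a logarithmic term of the optimum~\cite{meyn}. These results are not uniform in the size of the network, and exact control of general multiclass closed networks is EXP-complete~\cite{pt}.

A line of queues in series is much better understood. Its delays are given by a last-passage formula~\cite{glynnwhitt}. Stationary ergodic traffic becomes Poisson along a line of exponential servers if it is independent of the service times~\cite{mp}. Such queues increase the entropy of the traffic~\cite{pg}, and Prabhakar and Bambos~\cite{pb} explored the connection between this increase and delay. Our setting has two further features: the input depends on the service times through feedback, and flows merge and split. We know of no earlier bound on the value of dynamic routing in this setting that is independent of the size of the network.

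The proofs borrow several ideas. Our measure of injected information is the one behind the timing capacity of a queue with feedback~\cite{av,sv}. We use Kelly's time reversal~\cite{kelly}, together with the reversed service clock of O'Connell and Yor~\cite{oy}. Deducing local equilibrium from a bound on entropy production is the method of Guo, Papanicolaou and Varadhan~\cite{gpv}. Our passage through dyadic scales is modelled on Gon\c{c}alves and Jara~\cite{gj}, and the final convexity step is in the spirit of Rolski~\cite{rolski}.

\subsection{Contributions}
All results assume Poisson arrivals and exponential links. The first three concern feedforward FIFO underlays.
\begin{enumerate}
\item \emph{Link-level budgets at any load} (Theorems~\ref{th:link} and~\ref{th:reach}). Suppose that some policy meets a set of link-level budgets. Then a static split of a fraction $1-\eps$ of the traffic meets them too, except on links of which an average packet crosses $O(\eps^{-10}\log K)$.
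\item \emph{Shared links} (Theorem~\ref{th:deep}). Suppose that the best static split keeps loads bounded away from one, and that its mean delay, in service times of the slowest link, is large compared with $\log K$. Then it is nearly optimal among all centralized dynamic policies, although it needs no coordination at run time.
\item \emph{Computation} (Theorem~\ref{th:ptas}). With known parameters, the per-flow problem of~\cite{sm} has an approximation scheme that discards at most a fraction $\eps$ of the packets. It runs in polynomial time, at every load, when $\eps$, $K$ and the ratio of arrival rate to slowest link rate are fixed.
\item \emph{Other topologies} (Theorem~\ref{th:ps}). Under processor sharing, a bound of the first kind holds for arbitrary loop-free routes. It depends on the ratio of the link rates and has a larger power of $1/\eps$.
\end{enumerate}
These are scaling results, and we have not optimized the constants.

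Section~\ref{sec:model} describes the model. Section~\ref{sec:main} proves the link-level bound and derives its consequences. Section~\ref{sec:ext} discusses tightness and extensions. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}
Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line. Logarithms are natural.

\subsection{System Model}
We work in continuous time, as in the first group of experiments in~\cite{sm}. The underlay has links $\ell=1,\dots,L$ with unlimited buffers, and starts empty. Link $\ell$ has a Poisson clock $S_\ell$ of rate $\mu_\ell$. Packets of flow $f$ arrive as a Poisson process of rate $\lambda_f$. These processes are independent. We put $\lambda=\sum_f\lambda_f$ and $\mu_{\min}=\min_\ell\mu_\ell$.

\emph{Tunnels}: Each flow has its own set of at most $K$ tunnels, where $K\ge2$. A packet placed in tunnel $\tau$ follows a route $r$, which is a sequence of distinct links. The route is drawn from a law $p_\tau$, independently of the past. This covers fixed paths as well as randomized hop-by-hop routing. Routes may overlap, merge and split in any way.

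Except in Section~\ref{sec:cyc}, the underlay is \emph{feedforward}: the links can be numbered so that every route is increasing. Examples are layered networks, up-and-down routing in a hierarchy, and loop-free next-hop routing toward a common destination.

\emph{Underlay Operation}: Each link keeps one FIFO queue for all flows, of length $Q_\ell(t)$. When its clock rings, the packet at the head moves to the next link of its route, or leaves the network. A ring that finds the queue empty is \emph{unused}. The fixed capacity shares of~\cite{sm} are the special case in which each pair of a link and a flow is treated as a separate link.

\emph{Routing Policy}: A policy assigns each arriving packet to a tunnel of its flow. It may be centralized and randomized, may know all parameters, and may use the whole history of the network. Packets then enter tunnel $\tau$ with a stochastic intensity
\begin{equation}\label{eq:int}
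a_\tau(t)\le c_\tau ,
\end{equation}
where $c_\tau=\lambda_f$ for a tunnel of flow $f$. The clocks are Poisson in the same filtration, and no entry coincides with a ring.

\subsection{Objective: Keep Average Queues Small}
By Little's law we may work with queue lengths in place of delays. Let $\|Q(t)\|=\sum_\ell Q_\ell(t)$. A policy is \emph{stable} if $T^{-1}\int_0^T\E\|Q(t)\|\,dt$ stays bounded along some sequence $T\to\infty$. We fix any such sequence along which the following limits exist:
\[
\bar Q_\ell=\lim\frac1T\int_0^T\E Q_\ell(t)\,dt,\qquad
y_\tau=\lim\frac1T\int_0^T\E a_\tau(t)\,dt .
\]
All limits in $T$ are taken along this sequence or a subsequence. Put $\bar N=\sum_\ell\bar Q_\ell$. A policy that meets link-level budgets $B_\ell$, or a total budget $B$, has $\bar Q_\ell\le B_\ell$, or $\bar N\le B$.

The traffic and the load of link $\ell$ are
\[
x_\ell=\sum_\tau y_\tau\sum_{r\ni\ell}p_\tau(r),\qquad \rho_\ell=x_\ell/\mu_\ell .
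\]
Since $\E\|Q(t)\|$ grows at a bounded rate, stability gives $\E\|Q(T)\|=O(\sqrt T)$. Hence $x_\ell$ is both the arrival rate and the departure rate at link $\ell$, and $\rho_\ell$ is the fraction of time the link is busy. In particular,
\begin{equation}\label{eq:triv}
\rho_\ell\le\min(1,\bar Q_\ell).
\end{equation}
We define the \emph{information rate} of the policy as
\begin{equation}\label{eq:I}
I=\sum_\tau y_\tau\log\frac{c_\tau}{y_\tau}\le\lambda\log K .
\end{equation}

A \emph{static split} chooses tunnels independently, with fixed probabilities. If all its loads are below one, a link of load $u$ has mean queue length~\cite{kelly}
\[
g(u)=\frac{u}{1-u}.
\]
The \emph{$\eps$-thinned split} of a stable policy sends a packet of flow $f$ into tunnel $\tau$ with probability $(1-\eps)y_\tau/\lambda_f$, and discards it with probability $\eps$. Its mean queues are $g((1-\eps)\rho_\ell)$. The same values result if nothing is discarded and the links are made faster by the factor $1/(1-\eps)$.

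\section{Limits of Control and Policy Design}\label{sec:main}
We fix a stable policy. We first divide its information rate among the links, and show that a link with a small share cannot do much better than an M/M/1 queue. We then sum over links, and finally use the result to design a policy.

\subsection{Link-level Analysis}
\subsubsection{Dividing the Information among the Links}
Fix a link $\ell$ and a window $J=(t,t+m]$. Let $q=Q_\ell(t)$ and $q'=Q_\ell(t+m)$. Let $A$, $D$ and $S$ be the sets of arrival, departure and ring times of the link in $J$. Let $U$ consist of $A$ together with the unused rings. When time runs backwards, the queue starts from $q'$, has arrivals $D$, and is served by the clock $U$. Thus $(q,A,S)$ and $(q',D,U)$ determine each other.

For a point process $X$, let $\mathcal D(X\mid Z)$ be the expected relative entropy of the conditional law of $X$ given $Z$, with respect to the Poisson law of rate $\mu_\ell$. Define
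\[
e_\ell(J)=\mathcal D(S\mid q,A)+\mathcal D(U\mid q',D).
\]
This quantity vanishes for a stationary M/M/1 queue. It is positive, for example, if the arrivals are paced or if they react to the clock of the link. The next lemma is proved in Appendix~\ref{app:a}.

\begin{lemma}\label{lem:budget}
There are numbers $\sigma_\ell\ge0$ with
\begin{equation}\label{eq:budget}
\sum_\ell x_\ell\sigma_\ell\le I
\end{equation}
such that, along a subsequence, every link with $x_\ell>0$ and every $m>0$ satisfy
\[
\limsup\frac1T\int_0^{T-m}e_\ell\bigl((t,t+m]\bigr)\,dt\le 2m\,x_\ell\sigma_\ell .
\]
\end{lemma}
We may think of $\sigma_\ell$ as the information spent at link $\ell$ per packet that crosses it.

\subsubsection{Links with a Small Share}
Choose the time unit so that $\mu_\ell=1$, and write $\rho,\sigma$ for $\rho_\ell,\sigma_\ell$, with $\rho>0$. For a function $W(A,S)$ of a window of length $m$, with times measured from its start, let
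\[
\langle W\rangle_m=\frac1T\int_0^{T-m}\E\bigl[W\text{ on }(t,t+m]\bigr]\,dt .
\]
Let $\E_n$ denote expectation when $A$ consists of $n$ independent uniform points and $S$ is an independent Poisson process of rate one. If $\sigma$ is small, a typical window with $n$ arrivals resembles this model. We need the following one-sided form of that statement, proved in Appendix~\ref{app:b}.

\begin{lemma}\label{lem:transfer}
Let $m\ge1$ and $b,v\ge0$. Suppose that $W\ge-b$, and that $\E_nW\ge0$ and $\E_nW^2\le vn$ for all $n$. Then, as $T\to\infty$,
\[
\langle W\rangle_m\ge-C\rho\bigl(m^2\sqrt{v\sigma}+bm^3\sigma\bigr)-o(1).
\]
\end{lemma}

\subsubsection{From Arrivals to Queue Lengths}
Let $g_w(u)$ be the mean length at time $w$ of an initially empty M/M/1 queue with arrival rate $u$ and service rate one. It increases with $u$, and for $0<u<1$,
\begin{equation}\label{eq:trans}
g(u)-g_w(u)\le\frac2{1-u}\,e^{-w(1-u)^2/4}.
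\end{equation}
To see this, let $X_t$ be the walk that steps up at rate $u$ and down at rate one. Then $g_w(u)=\E\max_{t\le w}X_t$ and $g(u)=\E\sup_tX_t$. The probability that level $j$ is first reached after time $w$ is at most
\[
\E\min(1,u^{j-X_w})\le u^{j/2}\,\E u^{-X_w/2}=u^{j/2}e^{-w(1-\sqrt u)^2}.
\]
Summing over $j\ge1$ and using $1-\sqrt u\ge(1-u)/2$ gives~\eqref{eq:trans}.

Applying Lemma~\ref{lem:transfer} to windows of lengths $w,2w,4w,\dots$ yields our basic inequality. The proof is in Appendix~\ref{app:c}.

\begin{theorem}[Link-Level Lower Bound]\label{th:link}
For every stable policy on a feedforward FIFO underlay, the numbers $\sigma_\ell$ in~\eqref{eq:budget} satisfy
\[
\bar Q_\ell\ge g_w(\rho_\ell)-Cw^2\rho_\ell\,\sigma_\ell^{1/3}
\qquad\text{for all links $\ell$ and all $w\ge1$.}
\]
\end{theorem}

\subsection{Achievable Link-level Budgets}
The links on which the policy does better than its $\eps$-thinned split form the set
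\[
\mathcal X_\eps=\bigl\{\ell:\ \bar Q_\ell<g((1-\eps)\rho_\ell)\bigr\}.
\]
The mean number of such links on the route of a packet is $\lambda^{-1}\sum_{\ell\in\mathcal X_\eps}x_\ell$.

\begin{theorem}[Bounded Reach]\label{th:reach}
For every stable policy on a feedforward FIFO underlay and every $\eps\in(0,1)$,
\begin{align}
\sum_{\ell\in\mathcal X_\eps}x_\ell&\le C\eps^{-10}I,\label{eq:reach}\\
\sum_\ell g((1-\eps)\rho_\ell)&\le\bar N+C\eps^{-11}I/\mu_{\min}.\label{eq:total}
\end{align}
In particular, an average packet crosses at most $C\eps^{-10}\log K$ links of $\mathcal X_\eps$. The $\eps$-thinned split meets, outside $\mathcal X_\eps$, every link-level budget that the policy meets.
\end{theorem}
\begin{proof}
Let $\ell\in\mathcal X_\eps$ and drop the subscript. If $\rho\le\eps$, then $g((1-\eps)\rho)\le\rho\le\bar Q$. Hence $\rho>\eps$.

Put $\delta=1-(1-\eps)\rho\ge\eps$ and $u=(1-\eps/2)\rho$. Then $1-u\ge\delta/2$, and convexity gives
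\[
g(u)\ge g((1-\eps)\rho)+\frac{\eps\rho}{2\delta^2}.
\]
Take $w=16\delta^{-2}\log(16/\eps^2)$. By~\eqref{eq:trans}, $g(u)-g_w(u)\le\eps^2/(4\delta)\le\eps\rho/(4\delta^2)$. Since $g_w(\rho)\ge g_w(u)$, Theorem~\ref{th:link} forces $Cw^2\sigma^{1/3}\ge\eps/(4\delta^2)$. Therefore
\[
\sigma\ge\frac{c\,\eps^3\delta^6}{\log^6(16/\eps^2)}\ge c\,\eps^{10}.
\]
Now~\eqref{eq:reach} follows from~\eqref{eq:budget}. For~\eqref{eq:total}, use $g((1-\eps)\rho_\ell)\le x_\ell/(\eps\mu_{\min})$ on $\mathcal X_\eps$, and $g((1-\eps)\rho_\ell)\le\bar Q_\ell$ elsewhere.
\end{proof}

\subsection{Static Routing in Deep Underlays}
We now remove the thinning. Let $N^\star$ be the least mean total queue of a static split that carries all the traffic, and let $\rho^\star_\ell$ be the loads of that split. Define its \emph{depth} as
\[
H=\mu_{\min}N^\star/\lambda .
\]
This is its mean delay, measured in mean service times of the slowest link. When the link rates are equal, $H$ is at least its mean number of hops.

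\begin{theorem}[Near-Optimality of Static Routing]\label{th:deep}
Consider a feedforward FIFO underlay. Suppose that $\rho^\star_\ell\le1-\gamma$ for all $\ell$, with $\gamma>0$, and that $\theta=(\log K)/H\le1$. Then every stable policy has
\[
\bar N\ge N^\star\Bigl(1-C\gamma^{-4}\,\theta^{1/3}\log^2\frac{8}{\gamma\theta}\Bigr).
\]
\end{theorem}
\begin{proof}
We may assume that $\bar N\le N^\star$. The policy may load some links more heavily than the optimal split does, so put $u_\ell=\min(\rho_\ell,1-\gamma/2)$. On $[0,1]$, the tangent to $g$ at $\rho^\star_\ell$ is at most $2/\gamma-1=g(1-\gamma/2)$. Hence
\[
g(u_\ell)\ge g(\rho^\star_\ell)+g'(\rho^\star_\ell)(\rho_\ell-\rho^\star_\ell).
\]
The vector $(\rho_\ell)$ lies in the convex set of load vectors of splits that carry all the traffic. By optimality of $\rho^\star$, the linear terms have a nonnegative sum. Thus $\sum_\ell g(u_\ell)\ge N^\star$.

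Let $w=16\gamma^{-2}\log(8/(\gamma\theta))$. We claim that
\[
g(u_\ell)\le\bar Q_\ell+\rho_\ell\bigl(\theta^{1/3}+Cw^2\sigma_\ell^{1/3}\bigr).
\]
If $\rho_\ell\le\theta^{1/3}/2$, this follows from $g(u_\ell)\le\rho_\ell+2\rho_\ell^2$ and~\eqref{eq:triv}. Otherwise~\eqref{eq:trans} gives $g(u_\ell)-g_w(u_\ell)\le\theta/2\le\theta^{1/3}\rho_\ell$, and Theorem~\ref{th:link} applies.

Finally, $\sum_\ell\rho_\ell\le N^\star$ and $\sum_\ell\rho_\ell\sigma_\ell\le I/\mu_{\min}\le\theta N^\star$. H\"older's inequality gives $\sum_\ell\rho_\ell\sigma_\ell^{1/3}\le\theta^{1/3}N^\star$. Summing the claim over $\ell$ completes the proof.
\end{proof}

\subsection{Putting It Together: An Approximation Scheme}
We turn to the model of~\cite{sm}. Each flow has its own queue at each link, served at a fixed rate. A served packet picks its next link according to a loop-free routing matrix. The flows do not interact, so we consider a single flow. It has rate $\lambda$, its tunnels are $K$ ingress links, and $\mu_\ell$ is its share of link $\ell$. Let $N_{\rm opt}$ be the infimum of $\bar N$ over stable policies.

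If $N_{\rm opt}$ is large, the additive term in~\eqref{eq:total} is negligible and a static split suffices. If $N_{\rm opt}$ is small, the network rarely holds many packets, so only polynomially many states matter. Algorithm~\ref{alg} tries both possibilities. It uses the cap
\[
n=\bigl\lceil C_1\eps^{-13}(\lambda/\mu_{\min})\log K\bigr\rceil,
\]
where $C_1$ is $2^{14}$ times the constant in~\eqref{eq:total}.

\begin{algorithm}[h]
\caption{Static split or capped control}\label{alg}
\begin{algorithmic}
\STATE 1.) Among static splits that carry rate $(1-\eps)\lambda$ with all loads at most $1-\eps$, find one whose mean total queue is within a factor $1+\eps/4$ of the least.
\STATE 2.) Consider the queue vectors $q$ with $\|q\|\le n$. An action $a$ sends the next arrival to an ingress link or discards it, and must discard it if $\|q\|=n$. Let $G_a$ be the generator under action $a$. Minimize $\sum_{q,a}\|q\|\nu(q,a)$ over probability vectors $\nu$ subject to
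\[
\sum_{q,a}\nu(q,a)G_a(q,q')=0\ \text{ for all }q',\qquad\sum_q\nu(q,\text{discard})\le\eps .
\]
If this is feasible, form the policy that chooses $a$ in state $q$ with probability proportional to $\nu(q,a)$. It discards in states of zero mass.
\STATE 3.) Return the candidate with the smaller mean total queue.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation Scheme]\label{th:ptas}
Suppose that the flow has a stable policy, and that its rates and routing matrix are given. For $\eps\in(0,1)$, Algorithm~\ref{alg} returns a stationary policy that discards at most a fraction $\eps$ of the packets and has mean total queue at most $N_{\rm opt}$. Its running time is polynomial in the input length, $1/\eps$ and $(L+1)^n$. It is therefore polynomial for fixed $\eps$, $K$ and $\lambda/\mu_{\min}$.
\end{theorem}
\begin{proof}
Step 1 is feasible by~\eqref{eq:triv}. On $[0,1-\eps]$, linear interpolation of $g$ with mesh $\eps^2/4$ has relative error at most $\eps/4$, so this step is a linear program. Step 2 is a linear program over at most $(L+1)^n$ states. The empty state can be reached from every state, so $\nu$ gives the unique stationary law of the resulting policy (compare~\cite{altman}). Both candidates obey the limit on discarding. It remains to show that one of them costs at most $N_{\rm opt}$.

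Suppose that $N_{\rm opt}\ge\eps n$. Apply~\eqref{eq:total} with $\eps/2$ to any stable policy. By the choice of $n$, its $(\eps/2)$-thinned split costs at most $\bar N+\eps N_{\rm opt}/8$. Thin this split further, to the rate $(1-\eps)\lambda$. Since $g(su)\le sg(u)$ for $s\le1$, the cost is multiplied by at most $1-\eps/2$. Letting $\bar N$ approach $N_{\rm opt}$, we see that the first candidate costs at most
\[
(1+\eps/4)(1-\eps/2)(1+\eps/8)N_{\rm opt}\le N_{\rm opt}.
\]

Suppose instead that $N_{\rm opt}<\eps n$, and take a stable policy with $\bar N<\eps n$. Attach an independent choice of next link to each ring. Run a second network $Q'$ with the same arrivals, rings and choices. It admits an arrival exactly when $\|Q\|<n$, and sends it to the same ingress link as the first network does.

Every event preserves the coordinatewise inequality $Q'\le Q$. It follows that $\|Q'\|\le n$ at all times. Since arrivals are Poisson, Markov's inequality bounds the discarded fraction by $\bar N/n<\eps$. Any limit of the time-averaged state and action frequencies of $Q'$ is therefore feasible in Step 2, with value at most $\bar N$. Let $\bar N$ approach $N_{\rm opt}$.
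\end{proof}

Running the algorithm for each flow gives a decentralized policy. It meets every total budget $B$ that a centralized policy can meet, while discarding at most a fraction $\eps$ of each flow.

\section{Tightness and Possible Extensions}\label{sec:ext}
\subsection{The Exponent in Theorem~\ref{th:deep}}
The exponent $1/3$ cannot be replaced by any number above $1/2$. Take one flow of rate $\lambda=\eta/\sqrt h$, where $\eta$ is a small constant. Give it two disjoint tunnels, each of $h$ links of rate one. The best static split is even, and its delay is $H=h/(1-\lambda/2)\ge h+\eta\sqrt h/2$.

Now alternate between the tunnels. Number the packets of one tunnel $0,1,2,\dots$ backwards from a tagged packet. The time $\Gamma_j$ between the arrivals of packets $j$ and $0$ is a sum of $2j$ exponentials of rate $\lambda$. By the last-passage formula~\cite{glynnwhitt}, the tagged packet has delay $\max_j(V_j-\Gamma_j)$. Here $V_j$ is the largest sum of service times along a monotone lattice path from packet $j$ at link $1$ to packet $0$ at link $h$.

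Let $Z_i$ be the largest absolute sum of centered service times of packet $i$ over consecutive links. Then $V_j-V_0\le j+2\sum_{i=0}^jZ_i$. For $s=1/(8\sqrt h)$, Doob's inequality gives $\E e^{s(1+2Z_i)}\le C$, and also $\E e^{-s\Gamma_j}\le(8\eta)^{2j}$. Using $z^+\le e^{sz}/s$ and $\E V_0=h$, the mean delay is at most
\[
h+s^{-1}\sum_{j\ge1}C^{j+1}(8\eta)^{2j}\le h+C\eta^2\sqrt h .
\]
For small $\eta$, alternation thus saves a fraction at least $c\eta H^{-1/2}$ of the delay.

\subsection{Pacing and Intermediate Overlay Nodes}
Theorem~\ref{th:link} and the bounds~\eqref{eq:reach} and~\eqref{eq:total} use only the properties of the input stated with~\eqref{eq:int}. Suppose that overlay nodes may store, pace and relay packets, and that they feed tunnel $\tau$ over an access link with an exponential clock of rate $c_\tau$. The same bounds then hold for the feedforward underlay behind the access links, with
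\[
I=\sum_\tau y_\tau\log\frac{c_\tau}{y_\tau}\le\frac1e\sum_\tau c_\tau .
\]

\subsection{Underlays with Cycles}\label{sec:cyc}
If the underlay is not feedforward, the arrivals at a link need not be Poisson even under a static split, and Lemma~\ref{lem:budget} is unavailable. A different argument applies to \emph{processor sharing}, in which each ring forwards a uniformly chosen packet of the queue. A static split again has mean queues given by $g$~\cite{kelly}. The argument shows that a packet sees nearly the same law of the network at most pairs of consecutive hops. It is given in Appendix~\ref{app:d}.

\begin{theorem}[Bounded Reach in Any Topology]\label{th:ps}
Suppose that the links use processor sharing and that the routes are arbitrary sequences of distinct links. Let $\kappa=\max_\ell\mu_\ell/\mu_{\min}$. For every stable policy and every $\eps\in(0,1)$,
\[
\sum_{\ell\in\mathcal X_\eps}x_\ell\le C\kappa^2\eps^{-18}I .
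\]
\end{theorem}

\section{Conclusions}
In a feedforward underlay of exponential FIFO links, a dynamic overlay can beat a slightly thinned static split on only a bounded number of links per packet. As a result, static routing is nearly optimal on deep underlays at moderate load. With fixed capacity shares, and for fixed $\eps$, $K$ and $\lambda/\mu_{\min}$, the exponential state space of~\cite{sm} can also be avoided at the price of a small loss.

Several questions remain. The best exponent in Theorem~\ref{th:deep} lies between $1/3$ and $1/2$. We have not treated FIFO underlays with cycles, or service times that are not exponential. Algorithm~\ref{alg} takes the underlay parameters as input. They can be estimated from the queue lengths that a source observes in~\cite{sm}, but we have not analyzed the effect of estimation error.

\appendices
\section{Proof of Lemma~\ref{lem:budget}}\label{app:a}
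The state of the network lists, in order, the routes of the packets at each link. We use the following result of Kelly~\cite[Section~3.1]{kelly}. If the routes are fed by independent Poisson processes and all loads are below one, the network has a product-form stationary law. The time reversal of the stationary network is a stationary FIFO network with Poisson inputs and the same rates, in which every route and every queue is reversed.

Given the path of the state, the unused rings of link $\ell$ form a Poisson process of rate $\mu_\ell$ on the set of times when the link is empty, independently for different links. This description is unchanged by time reversal. Hence the clock of link $\ell$ in the reversed network is $U_\ell$, the union of its arrivals and unused rings. On $[0,T]$ we conclude:
\begin{quote}
(R) In the stationary network, the final state, the process of exits marked by their routes, and $U_1,\dots,U_L$ are independent. Each $U_\ell$ is Poisson of rate $\mu_\ell$.
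\end{quote}

\emph{Total entropy.} Let $P$ be the joint law, under the policy, of the initial state, the clocks, and the entries marked by tunnel and route, on $[0,T]$. Choose rates $y'_\tau>0$ whose loads are all below one. By~\eqref{eq:triv}, $y'$ may be arbitrarily close to $y$. Let $R$ be the corresponding law for the stationary network with Poisson inputs of rates $y'_\tau$, and let $\pi_0$ be its probability of being empty.

Project the intensities $a_\tau$ onto the filtration generated by these data. This preserves their means and the bound~\eqref{eq:int}. The clock intensities and the laws of the routes agree under $P$ and $R$. The likelihood ratio formula for point processes~\cite{bremaud} gives
\[
\KL(P\|R)=\log\frac1{\pi_0}+\E\int_0^T\sum_\tau\Bigl(a_\tau\log\frac{a_\tau}{y'_\tau}-a_\tau+y'_\tau\Bigr)dt .
\]
Therefore
\begin{equation}\label{eq:kl}
\limsup\frac{\KL(P\|R)}T\le\sum_\tau\Bigl(y_\tau\log\frac{c_\tau}{y'_\tau}-y_\tau+y'_\tau\Bigr),
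\end{equation}
and the right side tends to $I$ as $y'\to y$.

\emph{Division among links.} With all processes taken on the whole of $[0,T]$, define
\begin{align*}
\alpha_\ell(T)&=\mathcal D(S_\ell\mid\text{initial state, entries},S_1,\dots,S_{\ell-1}),\\
\beta_\ell(T)&=\mathcal D(U_\ell\mid\text{final state, exits},U_{\ell+1},\dots,U_L).
\end{align*}
Under $R$, the initial state, the entries and the clocks are independent. The chain rule gives $\sum_\ell\alpha_\ell(T)\le\KL(P\|R)$. By (R), data processing and the chain rule, also $\sum_\ell\beta_\ell(T)\le\KL(P\|R)$.

Neither $\alpha_\ell$ nor $\beta_\ell$ depends on $y'$. Pass to a subsequence on which each $(\alpha_\ell(T)+\beta_\ell(T))/T$ converges. When $x_\ell>0$, call the limit $2x_\ell\sigma_\ell$, and otherwise set $\sigma_\ell=0$. Then~\eqref{eq:kl} yields~\eqref{eq:budget}.

\emph{Division among windows.} Because routes are increasing, the data on which $\alpha_\ell$ conditions determine all arrivals at link $\ell$. Together with $S_\ell$ before a window, they determine $(q,A)$ for that window. Conditioning on less cannot increase $\mathcal D$, by convexity. The chain rule in time therefore shows that the terms $\mathcal D(S\mid q,A)$ of disjoint windows sum to at most $\alpha_\ell(T)$.

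In reversed time the routes are decreasing, and the same argument bounds the sum of the terms $\mathcal D(U\mid q',D)$ by $\beta_\ell(T)$. Apply both bounds to a grid of windows of length $m$, and integrate over the offset of the grid. This gives
\[
\int_0^{T-m}e_\ell\bigl((t,t+m]\bigr)\,dt\le m\bigl(\alpha_\ell(T)+\beta_\ell(T)\bigr),
\]
which proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:b}
The rings cut a window into \emph{gaps}. Moving an arrival within its gap does not change the departures. The next lemma exploits this fact, with a constant that does not depend on the number of arrivals.

\begin{lemma}\label{lem:gap}
Let $m\ge1$. Let $X_1,\dots,X_n$ be independent and uniform on $(0,m]$, and let $S$ be an independent Poisson process of rate one. Let $\Phi$ be a square-integrable function of $X_1,\dots,X_n$. Let $\Phi'$ be a function of $S$ and of the gaps that contain $X_1,\dots,X_n$. Then
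\[
\operatorname{Var}\Phi\le Cm^2\,\E(\Phi-\Phi')^2 .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the random projection that averages a function of one point over each gap. The best choice of $\Phi'$ is $\Pi^{\otimes n}\Phi$. So it suffices to prove, for $\Phi$ of mean zero,
\begin{equation}\label{eq:contr}
\E\|\Pi^{\otimes n}\Phi\|_2^2\le(1-c/m^2)\|\Phi\|_2^2 .
\end{equation}

Let $n=1$. Divide $(0,m]$ into $k=\lceil2m\rceil$ cells $I_j$ of equal length $l\le1/2$. Let $b_j$ be the mean of $\Phi$ on $I_j$, and put
\[
v_j=\min_b\int_{I_j\cup I_{j+1}}(\Phi-b)^2
=\int_{I_j}(\Phi-b_j)^2+\int_{I_{j+1}}(\Phi-b_{j+1})^2+\frac l2(b_j-b_{j+1})^2 .
\]
By Cauchy--Schwarz, $\int\Phi^2\le\int(\Phi-b_1)^2\le(1+2k^2)\sum_jv_j$. With probability at least $1/e$, the set $I_j\cup I_{j+1}$ contains no ring, so that $\Pi\Phi$ is constant on it. Each point lies in at most two such sets. Hence $\E\int(\Phi-\Pi\Phi)^2\ge(2e)^{-1}\sum_jv_j$, which proves~\eqref{eq:contr} for $n=1$.

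For general $n$, write $\Phi=\sum_i\Phi_i$, where $\Phi_i$ depends only on $X_1,\dots,X_i$ and has mean zero in $X_i$. The operator $\Pi^{\otimes n}$ preserves both properties, so the images of the $\Phi_i$ are orthogonal. The projections in coordinates other than $i$ do not increase the norm. Applying the case $n=1$ to coordinate $i$ of $\Phi_i$, and summing over $i$, proves~\eqref{eq:contr}.
\end{proof}

Fix a window $J$ of length $m$, and let $n=|A|$. Let $R_J$ be the law of $(q,A,S)$ for a stationary M/M/1 queue with arrival rate $1/2$. Norms below are in $L^2(R_J)$. Under $R_J$, the variables $q,A,S$ are independent. So are $q',D,U$, by (R) for a single link.

Under the policy, $A$ and $S$ have bounded intensities and no common points. So the actual law of $(q,A,S)$ has a density $\phi$ with respect to $R_J$. Put
\[
\phi_1=\E_{R_J}[\phi\mid q,A],\qquad\phi_2=\E_{R_J}[\phi\mid q',D].
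\]
By the two independence statements, $e_\ell(J)=\sum_{i=1}^2\int\phi\log(\phi/\phi_i)\,dR_J$. Relative entropy dominates squared Hellinger distance, so
\[
\|\sqrt\phi-\sqrt{\phi_1}\|^2+\|\sqrt\phi-\sqrt{\phi_2}\|^2\le e_\ell(J).
\]

The pair $(q',D)$ is determined by $q$, $S$ and the number of arrivals in each gap. Conditionally on $(q,n)$, we can thus apply Lemma~\ref{lem:gap} with $\Phi=\sqrt{\phi_1}$ and $\Phi'=\sqrt{\phi_2}$. It shows that $\sqrt{\phi_1}$, and hence $\sqrt\phi$, is within distance $Cm\sqrt{e_\ell(J)}$ of a function of $(q,n)$. Write
\[
\sqrt\phi=\psi+\xi,\qquad\psi=\E_{R_J}[\sqrt\phi\mid q,n].
\]
Then $\|\xi\|^2\le Cm^2e_\ell(J)$.

By Jensen's inequality, $\psi^2\le\E_{R_J}[\phi\mid q,n]$. Therefore $\|\psi W\|^2\le v\,\E n$, where $\E$ refers to the policy. Also $\int\psi^2W\,dR_J\ge0$. Expanding $\phi=(\psi+\xi)^2$ gives
\[
\E W\ge-2\|\xi\|\sqrt{v\,\E n}-b\|\xi\|^2 .
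\]
Now average over the position of the window. Lemma~\ref{lem:budget} bounds the average of $\|\xi\|^2$ by $Cm^3\rho\sigma+o(1)$, and $\langle n\rangle_m\to\rho m$. The Cauchy--Schwarz inequality completes the proof.\qed

\section{Proof of Theorem~\ref{th:link}}\label{app:c}
Fix a link with $\rho>0$, and take $\mu_\ell=1$. Lemma~\ref{lem:transfer} remains true when $\sigma$ is increased, so by taking a limit we may assume that $\sigma>0$. Put $M=\sigma^{-1/3}$. We must show that
\[
\bar Q\ge g_w(\rho)-C\rho w^2/M .
\]
Since $g_w(\rho)\le\rho w$, we may assume that $M\ge w$.

\emph{Step 1: a convex function of the number of arrivals.} For a window of length $w$, let $q^0(A,S)$ be the final queue length if the queue starts the window empty. Put $\Psi_w(n)=\E_nq^0$, and let $\Delta$ denote the forward difference.

An added arrival raises $q^0$ by one if no unused ring follows it in the original system. Otherwise it leaves $q^0$ unchanged. Adding arrivals only removes unused rings. Hence $\Delta\Psi_w$ is nondecreasing and lies in $[0,1]$.

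By symmetry, $(j+1)(1-\Delta\Psi_w(j))$ is the mean number of arrivals, among $j+1$, whose deletion leaves $q^0$ unchanged. Suppose that the $i$th arrival in time is one of them. After its deletion, the first $i-1$ arrivals are all served and a further ring is unused, so $i\le|S|$. There are thus at most $|S|$ such arrivals. Since $\Delta^2\Psi_w(j)\le1-\Delta\Psi_w(j)$, we obtain
\[
0\le\Delta^2\Psi_w(j)\le\min\bigl(1,w/(j+1)\bigr).
\]

For $m\ge w$, let $p=w/m$ and $\Psi_m(j)=\E\Psi_w(\mathrm{Bin}(j,p))$. Extend $\Psi_m$ to real arguments by linear interpolation. We have
\[
\Delta^2\Psi_m(j)=p^2\,\E\Delta^2\Psi_w(\mathrm{Bin}(j,p)),\qquad
\E\frac1{1+\mathrm{Bin}(j,p)}\le\frac1{p(j+1)} .
\]
With $k_m=w^2/m$, it follows that
\begin{equation}\label{eq:curv}
0\le\Delta^2\Psi_m(j)\le\frac{k_m}{\max(m,j+1)} .
\end{equation}
Moreover $\Psi_{2m}(n)=\E\Psi_m(\mathrm{Bin}(n,1/2))$. Define $\psi_m=\langle\Psi_m(|A|)\rangle_m$.

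\emph{Step 2: from queue lengths to arrival counts.} On a window of length $w$ with $n$ arrivals, put
\[
b=w+M,\qquad W=\max\bigl(q^0-\Psi_w(n),-b\bigr).
\]
Then $\E_nW\ge0$. Since $0\le n-q^0\le\min(n,|S|)$, we also have $\E_nW^2\le\E_n(n-q^0)^2\le wn$. Lemma~\ref{lem:transfer} gives
\[
\langle W\rangle_w\ge-C\rho\bigl(w^{5/2}M^{-3/2}+w^3M^{-2}\bigr)-o(1)\ge-C\rho w^2/M-o(1).
\]

Because $\Psi_w(n)\le n$, we have $W\le q^0-\Psi_w(n)+(n-q^0-b)^+$. The quantity $n-q^0$ is zero if $n=0$. Otherwise it is at most the number of rings in the $w$ time units after the first arrival. That arrival is a stopping time, so this number is Poisson of mean $w$. Using $(z-M)^+\le z^2/(4M)$, we get
\[
\E(n-q^0-b)^+\le\frac{w}{4M}\,\E n .
\]
The true final queue length is at least $q^0$. Averaging over windows yields
\begin{equation}\label{eq:base}
\bar Q\ge\psi_w-C\rho w^2/M-o(1).
\end{equation}

\emph{Step 3: doubling the window.} Take a window of length $2m$ with $n$ arrivals, of which $Y$ lie in its first half. Let $d=|Y-n/2|$, and put
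\[
G=\frac{\Psi_m(Y)+\Psi_m(n-Y)}2-\Psi_m(n/2)
=\frac12\sum_{i\ge1}\Delta^2\Psi_m(i-1)\,\bigl(d-|i-n/2|\bigr)^+ .
\]
The sum has at most $2d$ nonzero terms. Since $d\le n/2$, the last factor in each is at most $\min(d,2di/n)$. By~\eqref{eq:curv},
\[
0\le G\le\frac{2k_md^2}{\max(m,n)} .
\]
Let $W=G-\E_nG$. From $\E_nd^2=n/4$ and $\E_nd^4\le3n^2/16$, we obtain
\begin{equation}\label{eq:W}
W\ge-\frac{k_m}2\min(1,n/m),\qquad\E_nW^2\le k_m^2\,n/m .
\end{equation}

Also $W=\frac12(\Psi_m(Y)+\Psi_m(n-Y))-\Psi_{2m}(n)$, so $\langle W\rangle_{2m}=\psi_m-\psi_{2m}+o(1)$. For $m\le M$, apply Lemma~\ref{lem:transfer} with $v=k_m^2/m$ and $b=k_m$. For $m>M$, use only the first bound in~\eqref{eq:W}. The result is
\begin{equation}\label{eq:double}
\psi_m\ge\psi_{2m}-o(1)-
\begin{cases}C\rho w^2m^{1/2}M^{-3/2},&m\le M,\\ \rho w^2/m,&m>M.\end{cases}
\end{equation}

\emph{Step 4: summing over scales.} Over $m=w,2w,4w,\dots$, the explicit errors in~\eqref{eq:double} sum to at most $C\rho w^2/M$. Since $\Psi_m$ is convex, $\psi_m\ge\Psi_m(\rho m)-o(1)$. Combine~\eqref{eq:base} with finitely many of the inequalities~\eqref{eq:double}, and let $T\to\infty$. For every $m=2^jw$ this gives
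\[
\bar Q\ge\Psi_m(\rho m)-C\rho w^2/M .
\]
As $m\to\infty$, $\mathrm{Bin}(\lfloor\rho m\rfloor,w/m)$ converges in law to a Poisson variable $Z$ of mean $\rho w$. By Fatou's lemma, $\liminf\Psi_m(\rho m)\ge\E\Psi_w(Z)=g_w(\rho)$.\qed

\section{Proof of Theorem~\ref{th:ps}}\label{app:d}
\emph{The law seen by a moving packet.} A \emph{position} $i$ is a route together with a hop on that route, and $i+d$ is the position $d$ hops later. The state $n$ gives the number $n_i$ of packets at each position. Let $q_\ell(n)$ be the number at link $\ell$. A position $i$ at link $\ell$ is served at rate $\phi_i(n)=\mu_\ell n_i/q_\ell(n)$, with $0/0=0$. Its throughput is $z_i=\sum_\tau y_\tau p_\tau(r)$, where $r$ is its route.

By stability, the time-averaged laws of the state converge along a subsequence to a probability law $\nu$. It satisfies $\E_\nu q_\ell\le\bar Q_\ell$ and $\E_\nu\phi_i=z_i$. Positions with $z_i=0$ are empty under $\nu$, and we delete them. We may also assume that the average rate of entries into tunnel $\tau$ from state $n$ converges to a limit $\omega_\tau(n)\le c_\tau\nu(n)$. These limits sum over $n$ to $y_\tau$.

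With $\mathbf e_i$ the unit vector of position $i$, define the probability law
\[
\nu_i(n)=\nu(n+\mathbf e_i)\,\phi_i(n+\mathbf e_i)/z_i .
\]
It describes the other packets at the moment when a packet leaves $i$. For a fictitious position $i$ beyond the end of a route, let $z_i$ be the throughput of the route, and set $\mathbf e_i=0$, $\phi_i=z_i$ and $\nu_i=\nu$. We claim that
\begin{equation}\label{eq:psent}
\sum_iz_i\,\KL(\nu_i\|\nu_{i+1})\le I .
\end{equation}

Let $\pi(n)=\prod_\ell q_\ell(n)!\prod_{i\text{ at }\ell}(z_i/\mu_\ell)^{n_i}/n_i!$ and $h=\nu/\pi$. Then $\nu_i(n)=\pi(n)h(n+\mathbf e_i)$. Write $i(r)$ for the first position of route $r$. The long-run mean drift of any bounded function $V$ is zero:
\[
\sum_{\tau,r,n}p_\tau(r)\omega_\tau(n)\bigl[V(n+\mathbf e_{i(r)})-V(n)\bigr]
+\sum_{i,n}z_i\nu_i(n)\bigl[V(n+\mathbf e_{i+1})-V(n+\mathbf e_i)\bigr]=0 .
\]
Take $V$ to be $\log h$ clipped to $[-k,k]$, and let $k\to\infty$. Wherever its weight is positive, each bracket tends to $\log(\nu_{i(r)}/\nu)$ or $\log(\nu_{i+1}/\nu_i)$, respectively. It is bounded above by the positive part of that limit. These positive parts are summable against the weights, because $\log^+u\le u$ and $\omega_\tau\le c_\tau\nu$. Fatou's lemma gives
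\[
\sum_iz_i\,\KL(\nu_i\|\nu_{i+1})\le\sum_{\tau,r}p_\tau(r)\sum_n\omega_\tau(n)\log\frac{\nu_{i(r)}(n)}{\nu(n)} .
\]
By Jensen's inequality the inner sum is at most $y_\tau\log(c_\tau/y_\tau)$. This proves~\eqref{eq:psent}.

\emph{Selecting the links.} Put $\eta=\eps^3/5$ and $m=\lceil\kappa/\eta^2\rceil$. For a link with $x_\ell>0$, let
\[
\zeta_\ell=\frac1{x_\ell}\sum_{i\text{ at }\ell}z_i\sum_{d=0}^{m-1}\|\nu_{i+d}-\nu_{i+d+1}\|_{\rm TV}.
\]
Over all links, each hop occurs in at most $m$ of these terms. Cauchy--Schwarz, Pinsker's inequality and~\eqref{eq:psent} give $\sum_\ell x_\ell\zeta_\ell^2\le m^2I$. The links with $\zeta_\ell>\eta$ therefore carry total traffic at most $m^2I/\eta^2\le C\kappa^2\eps^{-18}I$. It remains to show that a link with $\zeta_\ell\le\eta$ is not in $\mathcal X_\eps$.

\emph{An approximate balance equation.} Fix such a link, write $q=q_\ell(n)$ and $\rho=\rho_\ell$, and define
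\[
Y(n)=\frac1{m\mu_\ell}\sum_{i\text{ at }\ell}\sum_{d=1}^m\phi_{i+d}(n).
\]
Then $\E_\nu Y=\rho$. No route returns to $\ell$, so no position occurs twice in this sum and none lies at $\ell$. An added packet changes the service rates at only one link. It therefore changes $Y$ by at most $\kappa/m\le\eta^2$.

Let $\chi(q,u)$ take values in $[0,a]$ and be $b$-Lipschitz in $u$. By the definition of $\nu_i$,
\begin{align*}
\E_\nu[Y\chi(q,Y)]&=\frac1{m\mu_\ell}\sum_{i\text{ at }\ell}\sum_{d=1}^mz_i\,\E_{\nu_{i+d}}\chi\bigl(q,Y(n+\mathbf e_{i+d})\bigr),\\
\E_\nu[\mathbf 1_{q>0}\,\chi(q-1,Y)]&=\frac1{\mu_\ell}\sum_{i\text{ at }\ell}z_i\,\E_{\nu_i}\chi(q,Y).
\end{align*}
Subtracting, we obtain
\begin{equation}\label{eq:stein}
\E_\nu\bigl[Y\chi(q,Y)-\mathbf 1_{q>0}\,\chi(q-1,Y)\bigr]\le\rho\,(a\eta+b\eta^2).
\end{equation}

\emph{Two test functions.} First take $\chi(u)=\min(1,(u-1)^+/\eta)$. Then~\eqref{eq:stein} gives $\E_\nu[(Y-1)\chi(Y)]\le2\eta\rho$. Since $(Y-1)^+\le(Y-1)\chi(Y)+\eta Y$, the variable $\hat Y=\min(Y,1)$ has mean between $\rho-3\eta\rho$ and $\rho$.

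Next let $s=1-\eps$ and $\varphi(q)=s+s^2+\dots+s^q$, with $\varphi(0)=0$. Take
\[
\chi(q,u)=\frac{\varphi(q+1)}{1-s\min(u,1)},
\]
for which we may use $a=\eps^{-2}$ and $b=\eps^{-3}$. Because $\varphi(q+1)=s+s\varphi(q)$,
\[
Y\chi(q,Y)-\mathbf 1_{q>0}\,\chi(q-1,Y)\ge\frac{\hat Y\varphi(q+1)-\varphi(q)}{1-s\hat Y}=g(s\hat Y)-\varphi(q).
\]
Now use $\varphi(q)\le sq$, inequality~\eqref{eq:stein}, Jensen's inequality, and the bound $g'\le\eps^{-2}$ on $[0,s]$. Together they give
\[
s\bar Q_\ell\ge\E_\nu\varphi(q)\ge g(s\rho)-\rho\bigl(4\eta\eps^{-2}+\eta^2\eps^{-3}\bigr)\ge g(s\rho)-\eps\rho .
\]
Since $\rho\le\bar Q_\ell$, we conclude that $\bar Q_\ell\ge g(s\rho)$. Thus $\ell\notin\mathcal X_\eps$.\qed

\end{document}
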